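# ONE POISONED TOKEN COSTS A FULL CACHE: THE WORST-CASE MEMORY LAW OF HIDDEN-STATE POISONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Short token insertions can make a recurrent language model such as Mamba lose its context. Step clamping protects the norm of the state, but whether its content can be certified was left open. We determine the worst-case cost of such a certificate, for all defences at once. A model with an $S$-bit state reads $T$ tokens of $b$ bits each. A defence is any one-pass predictor with $M$ bits of memory, and its *damage* is its extra log-loss on the genuine tokens. For $M\gg S\gg b+\log T$, the minimax damage is $S\lfloor Tb/M\rfloor$ bits, up to factors $1\pm o(1)$ inside and outside the floor and $O(\log T)$ bits per trigger. The upper bound is an exponential-time defence that covers white-box triggers of any length and costs at most one bit on clean text. The lower bound needs only one random token. Thus a full token cache loses $O(\log T)$ bits, whereas 99% of that memory can lose essentially the whole state. If one-way functions exist, polynomial-size defences holding a fraction $\mu$ of the stream have minimax damage $(1-\mu+o(1))Tb$, for fixed $b$ and $S=T^{\alpha}$. Finally, for $b=\Theta(S)$ and $S^2\lesssim M\ll Tb$, the order $STb/M$ is attained by a single slowly decaying LipMamba scan with a nonlinear head, although no trigger can collapse its state norm.

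## 1 INTRODUCTION

Selective state-space models (Gu & Dao, 2024) compress their context into a state of fixed size. Le Mercier et al. (2026b) showed that a few inserted tokens can overwrite that state, while the Transformers they tested were largely unaffected. LipMamba (Anonymous, 2027) answers this *hidden-state poisoning* by clamping the discretisation step. Its certificate covers the norm and direction of the state for a few tokens. Its authors ask for one that covers content and longer triggers, at a small cost in clean perplexity.

Behind that request is a question about recurrence itself. Is poisoning a defect of Mamba's gate, which a better design would remove, or is it the price of not keeping the text? Capacity bounds do not settle this, since the models of interest already predict clean text with a small state. We show that in the worst case poisoning is the price of not keeping the text, and we compute that price with its leading constant.

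**Results and scope.**

- **A behavioural certificate for every finite-state model** (Theorem 2). It holds for every text and for triggers of any length and position. The clean overhead is at most one bit in total. The defence takes exponential time.
- **A matching one-token lower bound** (Theorem 3, Corollary 4). For $M\gg S\gg b+\log T$, there is a model for which every defence loses almost $S$ bits each time it reads slightly more than $M$ bits of text. The defence may have any architecture and unlimited computation.
- **The law for efficient defences** (Theorem 5). Assuming one-way functions, with fixed $b$ and $S=T^\alpha$, they can lose almost every bit of text that does not fit in memory.
- **A hard instance inside the LipMamba constraints** (Theorem 6). It matches the law up to a constant factor, using slow decay, a large vocabulary and a nonlinear head.

The lower bounds concern worst-case models. We make no claim about a particular checkpoint.

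## 2 RELATED WORK

**Hidden-state poisoning.** CLASP (Le Mercier et al., 2026a) and SpectralGuard (Bonetto, 2026) detect triggers, and the latter also gives an impossibility result for output-only detection. Erase-and-check (Kumar et al., 2023) certifies a filter by trying deletions from a stored prompt. We ask what can be recovered when the prompt is not stored.

**Memory and prediction.** Recall lower bounds such as that of Jelassi et al. (2024) use tasks that need a large state even without an attack. Povarov (2007) shows that tolerating errors can enlarge a finite automaton exponentially. Gupta & Zhang (2023) protect streaming computations by encoding the input, which our defence cannot do. Closest to our upper bound is Sharan et al. (2018). They show that a window of $W$ tokens predicts a $2^S$-state hidden Markov model within $S/W$ bits per token, and that this order is optimal among window predictors. We combine their idea with sleeping experts (Freund et al., 1997; Koolen et al., 2012). Our main contribution is the lower bound.

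**Bounded storage.** Reusing a short key to extract secrets from long public strings comes from bounded-storage cryptography (Maurer, 1992; Lu, 2004; Vadhan, 2004). We also use the link between list recovery and condensers (Guruswami et al., 2009), and the idea of accumulating entropy before extracting it (Dodis et al., 2013). Two constraints are particular to our setting: one insertion leaves at most $T$ candidate keys, and the secret must fill almost all the memory that computes it. Theorem 6 uses the noisy-parity bound conjectured by Garg et al. (2021) and recently proved in arXiv:2612.49123 and arXiv:2612.50783.

## 3 PRELIMINARIES AND THREAT MODEL

Logarithms are base two and the vocabulary is $\Sigma=\{0,1\}^b$. An *$S$-bit model* $p$ has at most $2^S$ states, an initial state, a deterministic update for each token, and a next-token distribution for each state. This includes every finite-precision recurrent network of any depth.

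An *$M$-bit defence* $q$ is defined in the same way with $2^M$ states, except that its updates and predictions may depend on time. It may be designed with full knowledge of $p$ and $T$. Everything it keeps between tokens counts towards $M$, including caches, checkpoints and detector states.

**Definition 1 (Damage).** A *$k$-trigger attack* inserts at most $k$ strings into a text $\mathbf w$ with $p(\mathbf w)>0$, producing a stream $\mathbf z$ of at most $T$ tokens. Let $G$ be the set of positions of $\mathbf z$ that come from $\mathbf w$. The damage is
$$\sum_{t\in G}\log\frac1{q(z_t\mid \mathbf z_{<t})}-\log\frac1{p(\mathbf w)}.$$

**Threat model.** The defence is not told $G$. In the upper bounds, the attacker knows everything and also chooses the text. In the lower bounds, the text is sampled from $p$ and the attacker inserts one random token at a random position, without seeing the text or the defence. Fixing the coins therefore extends the lower bounds to randomised defences.

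**LipMamba.** A one-block LipMamba model embeds each token as $\mathbf x_t$ with $\|\mathbf x_t\|_2\le1$. In each channel $d$ it runs
$$\mathbf h_t^{(d)}=e^{\Delta_t^{(d)}\mathbf A^{(d)}}\mathbf h_{t-1}^{(d)}+\Delta_t^{(d)}\mathbf B_tx_t^{(d)},\qquad y_t^{(d)}=\mathbf C_t^\top\mathbf h_t^{(d)}$$
from $\mathbf h_0=0$. Here $\mathbf B_t$ and $\mathbf C_t$ are images of $\mathbf x_t$ under matrices of norm at most one. The steps lie in $[\Delta_{\min},\Delta_{\max}]$, and $\mathbf A^{(d)}$ is diagonal with entries in $[-\lambda_{\max},-\lambda_{\min}]$. A *head*, which we allow to be any function, maps the current token and $\mathrm{SiLU}(\mathbf y_t)$ to a next-token distribution.

**Problem.** Determine $\mathcal D_k(S,M,T)=\sup_p\inf_q\sup_{\mathbf w,\text{attack}}\text{damage}$, over $S$-bit models, $M$-bit defences and $k$-trigger attacks.

## 4 THE REPLAY DEFENCE

**Memory.** Assume $M\ge S+b$. Cut the stream into consecutive windows of length $W=\min\{T,\lfloor(M-S)/b\rfloor\}$. Store the tokens of the current window, and the state $\hat h$ that $p$ reaches on the observed stream before that window. Everything below is recomputed from these data.

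**Hypotheses.** A hypothesis $e=(h,I)$ consists of a starting state $h$ and a set $I\subseteq[W]$ of suspected positions. It *sleeps* on $I$. At the other positions it is *awake* and runs $p$ from $h$, skipping the tokens in $I$. One extra hypothesis is always awake and predicts uniformly.

**Prior.** Put $\beta=1/(8T)$. In the first window, let $\pi$ be the point mass at $\hat h$. In later windows, let $\pi(h)=(1-\beta)\mathbf 1[h=\hat h]+\beta2^{-S}$, padding the state set to size $2^S$. Let $\mathrm{sw}(I)$ count the changes between waking and sleeping, with position zero awake. At the start of each window, the extra hypothesis has weight $\beta$ and
$$\omega_{(h,I)}=(1-\beta)\,\pi(h)\,\beta^{\mathrm{sw}(I)}(1-\beta)^{W-\mathrm{sw}(I)}.$$
These weights sum to one.

**Prediction.** Write $p_{e,t}$ for the prediction of hypothesis $e$. Predict and update by
$$q_t=\frac{\sum_{e\text{ awake}}\omega_e\,p_{e,t}}{\sum_{e\text{ awake}}\omega_e},\qquad \omega_e\leftarrow\omega_e\frac{p_{e,t}(z_t)}{q_t(z_t)}\quad\text{for awake }e.\tag{1}$$
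A sleeping hypothesis keeps its weight, so even a long trigger cannot discredit the hypothesis that skips it.

## 5 THEORETICAL PROPERTIES

**Theorem 2 (Content certificate).** *Let $M\ge S+b$. For every $S$-bit model, text and $k$-trigger attack, the replay defence has damage at most*
$$\big(\lceil T/W\rceil-1\big)\big(S+2\log(8T)\big)+2k\log(8T)+1.$$
*Without an attack, its damage is at most one bit.*

The proof is in Section A. Under attack, this defence pays for relearning the entire state after every window. The next theorem shows that no other use of the memory does better.

**Theorem 3 (One-token lower bound).** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Suppose that*
$$S\ge C(b+\lceil\log T\rceil),\qquad M\ge CS,\tag{2}$$
*and that $r:=\lfloor(1-\gamma)Tb/M\rfloor\ge1$. Then there are an $S$-bit model $p$, a text length below $T$ and a distribution of positions such that, when the text is drawn from $p$ and one uniform token is inserted at an independently drawn position, every $M$-bit defence has expected damage at least $(1-\gamma)rS$.*

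The proof (Sections B–D) has three steps. First, the insertion leaves the defence unsure of a short key. Second, the model uses the key to condense a block of slightly more than $M$ bits into its state. For most keys, that state has almost full entropy given anything the defence can remember. Third, fresh tokens turn the state into an answer that looks uniform, so seeing the answer does not reveal the key and the process can repeat.

Separating the last two steps matters when $M$ is close to $Tb$. A keyed extractor with error $\eta$ would need $\Omega(M/\eta^2)$ keys (Radhakrishnan & Ta-Shma, 2000), which is more than one insertion supplies. At constant error, our condenser needs only $O(M/S)$ keys.

**Corollary 4 (Memory law).** *For every $\gamma\in(0,1)$ there is a constant $C$ such that, under (2) and for every $k\ge1$,*
$$(1-\gamma)S\Big\lfloor\frac{(1-\gamma)Tb}{M}\Big\rfloor\le\mathcal D_1\le\mathcal D_k\le(1+\gamma)S\Big\lfloor\frac{(1+\gamma)Tb}{M}\Big\rfloor+2k\log(8T)+1.$$

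*Remark 1 (Reading the law).* Let $S/(b+\log T)$ and $M/S$ tend to infinity. At $M=1.01\,Tb$, one trigger costs $O(\log T)$ bits. At $M=0.99\,Tb$ it costs $(1+o(1))S$ bits, the same as at $M=0.51\,Tb$. If also $Tb/M\to\infty$, the damage per token is $(1+o(1))Sb/M$. In each of the last three cases, one random token is asymptotically as harmful as $o(S/\log T)$ optimised triggers of any length.

Call a family of models or defences *efficient* if circuits of size polynomial in $T$ compute its updates and its predictions, the latter as ratios of integers.

**Theorem 5 (Efficient defences).** *Fix $b$ and $\alpha,\mu,\gamma\in(0,1)$, and let $M=\lfloor\mu Tb\rfloor$.*

*(a) Every efficient model has an efficient $M$-bit defence with damage at most $(1-\mu)Tb+O(\log T)$ under one inserted token.*

*(b) Suppose that one-way functions secure against polynomial-size circuits exist. Then there is an efficient model with $S\le T^\alpha$ on which one random insertion causes every efficient $M$-bit defence expected damage at least $(1-\mu-\gamma)Tb$, for all large $T$.*

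The proof is in Section E. For the model in (b), Theorem 2 gives damage $O(T^\alpha)$. Under the stated assumption, no efficient defence can therefore match that certificate.

**Theorem 6 (One LipMamba scan).** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C\log T$, $b=n+2$ and $n^2\le M\le cnT$. Take any clamps $0<\Delta_{\min}<\Delta_{\max}$ and $0<\lambda_{\min}<\lambda_{\max}$ with $\Delta_{\max}\lambda_{\max}\le1/(4nT^2)$. Then there is a one-block LipMamba model such that, on streams of at most $T$ tokens:*

*(a) its predictions are those of a $2n$-bit model;*

*(b) no trigger reduces its state norm below $1-1/(4nT)$ times its pre-trigger value;*

*(c) one random insertion causes every $M$-bit defence expected damage at least $cn^2T/M$.*

The proof is in Section F. By (a) and Theorem 2, the bound in (c) is tight up to a constant factor.

*Remark 2 (Norm and content).* By (b), this model is immune to poisoning in the norm-based sense that LipMamba certifies. Its content is lost through the injection term alone. Tightening the clamp on $\Delta_{\max}\lambda_{\max}$ therefore cannot, by itself, give a content certificate that is independent of the head.

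## 6 DISCUSSION AND LIMITATIONS

**Hard models.** The hard models depend on $M$ and $T$. The one attaining the leading constant uses tables obtained by the probabilistic method and is not a Mamba network. The LipMamba instance loses a constant factor, and its head computes a parity. Restricted classes, such as models with smooth heads, may be cheaper to defend.

**Resources.** A full cache here means the raw tokens, which are much smaller than a Transformer's keys and values. The lower bounds apply once the stream is much larger than the model's state. We have not optimised the constants and report no experiments.

## 7 CONCLUSION

A recurrent model can summarise a long clean text in a small state. In the worst case, one inserted token removes that advantage, and storing raw windows becomes an asymptotically optimal use of memory. Any cheaper content certificate must use further structure of the model, the text or the attack.

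## REFERENCES

Anonymous. LipMamba: Lipschitz-constrained selective state-space models with state-retention and PAC-Bayesian bounds against hidden-state poisoning. Submitted to ICLR, 2027.

arXiv:2612.49123. An optimal memory lower bound for learning parity with noise.

arXiv:2612.50783. Sample–memory tradeoffs for one-pass learning with noisy labels.

D. Bonetto. SpectralGuard: Detecting memory collapse attacks in state space models. arXiv:2603.12414, 2026.

Y. Dodis, D. Pointcheval, S. Ruhault, D. Vergnaud, and D. Wichs. Security analysis of pseudo-random number generators with input: /dev/random is not robust. In *Proc. CCS*, 2013.

Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. In *Proc. STOC*, 1997.

S. Garg, P. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. In *Proc. RANDOM*, 2021.

A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. In *Proc. COLM*, 2024.

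M. Gupta and R. Y. Zhang. Error correction for message streams. arXiv:2307.07087, 2023.

V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 2009.

J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

S. Jelassi, D. Brandfonbrener, S. Kakade, and E. Malach. Repeat after me: Transformers are better than state space models at copying. In *Proc. ICML*, 2024.

W. Koolen, D. Adamskiy, and M. Warmuth. Putting Bayes to sleep. In *Proc. NeurIPS*, 2012.

A. Kumar et al. Certifying LLM safety against adversarial prompting. arXiv:2309.02705, 2023.

A. Le Mercier, T. Demeester, and C. Develder. CLASP: Defending hybrid large language models against hidden state poisoning attacks. arXiv:2603.12206, 2026a.

A. Le Mercier, C. Develder, and T. Demeester. Hidden state poisoning attacks against Mamba-based language models. arXiv:2601.01972, 2026b.

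C.-J. Lu. Encryption against storage-bounded adversaries from on-line strong extractors. *Journal of Cryptology*, 2004.

U. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. *Journal of Cryptology*, 1992.

G. Povarov. Descriptive complexity of the Hamming neighborhood of a regular language. In *Proc. LATA*, 2007.

J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM Journal on Discrete Mathematics*, 2000.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *Proc. STOC*, 2018.

S. Vadhan. Constructing locally computable extractors and cryptosystems in the bounded-storage model. *Journal of Cryptology*, 2004.

S. Vadhan. Pseudorandomness. *Foundations and Trends in Theoretical Computer Science*, 2012.

## A PROOFS OF THEOREM 2 AND COROLLARY 4

*Proof of Theorem 2.* The uniform hypothesis keeps every $q_t(z_t)$ positive. Update (1) preserves the total awake weight, so no weight ever exceeds one. Within a window, each hypothesis $e$ with initial weight $\omega_e$ therefore satisfies
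$$\sum_{t:\ e\text{ awake}}\log\frac{p_{e,t}(z_t)}{q_t(z_t)}\le\log\frac1{\omega_e}.$$
Choose $h$ to be the state of $p$ after the genuine tokens preceding the window, and $I$ to be the inserted positions in the window. The left side is then the damage in that window.

We sum the right sides over the windows. The factors $1-\beta$ cost at most $\lceil T/W\rceil(W+2)\cdot2\beta\le1$ in total. Without an attack, $h=\hat h$ and $I=\emptyset$, so there is no other cost. With an attack, the starting state costs at most $S+\log(8T)$ in each window after the first. Each switch costs $\log(8T)$. There are at most $2k$ switches, plus one for each later window that starts inside a trigger. □

*Proof of Corollary 4.* The lower bound follows from Theorem 3 when the floor is positive, and from the empty text otherwise. For large $C$ we have $2\log(8T)\le\gamma S$, and either $W=T$ or $Wb\ge M-S-b\ge M/(1+\gamma)$. In both cases $\lceil T/W\rceil-1\le\lfloor(1+\gamma)Tb/M\rfloor$, and Theorem 2 applies. □

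## B ONE INSERTION HIDES A KEY

A *key prefix* consists of $N$ words of $\nu$ independent uniform tokens each, where $\nu b\ge n$. Its key $X\in\{0,1\}^n$ is the XOR of the first $n$ bits of the words. The attack inserts a uniform token after word $J$, with $J$ uniform in $[N]$.

**Lemma 7 (Hidden key).** *Let $V_0$ be a function of the poisoned prefix with at most $2^M$ values. Let $2^{-N}\le\delta<1$, and put*
$$\Lambda=\min\{M+n,\,2^n\},\qquad K=2^{(2+\Lambda/N)/\delta}.$$
*Call $(v,x)$ exposed if $\Pr[X=x\mid V_0=v]>K2^{-n}$. Then $(V_0,X)$ is exposed with probability at most $2\delta$. Moreover, every function $\varphi\ge0$ satisfies*
$$\mathbb E\big[\varphi(V_0,X)\mathbf 1_{\text{not exposed}}\big]\le K\max_v2^{-n}\sum_x\varphi(v,x).\tag{3}$$

*Proof.* The poisoned tokens $z_1,\dots,z_{N\nu+1}$ are independent, uniform and independent of $J$. Let $a_i$ be the first $n$ bits of $z_{(i-1)\nu+1}\cdots z_{i\nu}$, and let $a_i'$ be defined in the same way one token later. Then $X=x_0\oplus\xi_J$, where
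$$x_0=\bigoplus_{i\le N}a_i',\qquad\xi_j=\bigoplus_{i\le j}(a_i\oplus a_i').$$
The differences $z_t\oplus z_{t+1}$ are independent and uniform. Hence so are the strings $a_i\oplus a_i'$, and so are $\xi_1,\dots,\xi_N$.

Let $H(v)$ be the set of $x$ with $(v,x)$ exposed. Its density is at most $1/K$. Exposure means that $\xi_J\in H(V_0)\oplus x_0$. This set is determined by $M+n$ bits and is a subset of $\{0,1\}^n$, so it has at most $2^\Lambda$ possible values.

A fixed set of density at most $1/K$ contains $\xi_j$ for at least $\delta N$ indices with probability at most $2^NK^{-\delta N}=2^{-N-\Lambda}$. By a union bound, except with probability $2^{-N}$, fewer than $\delta N$ values of $J$ cause exposure. This proves the first claim. Inequality (3) follows from the definition of exposure. □

## C CONDENSING A BLOCK INTO THE STATE

### C.1 Surprisal

Write $\iota(Y\mid Z)$ for $-\log\Pr[Y=y\mid Z=z]$, evaluated at the realised values. It obeys the chain rule pointwise. We use three elementary facts.

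- **(F1)** If $Y$ has at most $2^s$ values, then $\Pr[\iota(Y\mid Z)>s+u]\le2^{-u}$, by summing over those values.
- **(F2)** If $Z$ is a function of $Z'$, then $\Pr[\iota(Y\mid Z)<\iota(Y\mid Z')-u]\le2^{-u}$. This is Markov's inequality for $2^{\iota(Y\mid Z')-\iota(Y\mid Z)}$, whose mean is at most one.
- **(F3)** If $Y\in\{0,1\}^s$ and $k\le s$, then $Y$ is within total variation $\Pr[\iota(Y)<k]$ of a variable with min-entropy at least $k$. To see this, move the mass above $2^{-k}$ to lighter points.

**Lemma 8 (From lists to surprisal).** *Let $f_j:\mathcal Y\to\{0,1\}^s$ for $j\in[D]$, and let $u,a,m$ be positive integers with $D\le2^u$. Suppose that, for every integer $1\le\ell\le2^{s-u}$ and all lists $\mathcal L_j$ of size at most $\ell$, at most $(D\ell)^m$ points $y$ satisfy $f_j(y)\in\mathcal L_j$ for $a$ or more indices $j$. Then, for every random $Y$ and an independent uniform $j$,*
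$$\Pr\Big[\iota(f_j(Y)\mid j)<\min\{\iota(Y)/m,\,s\}-2u\Big]\le\frac su\Big(\frac aD+D2^{-u}\Big).$$

*Proof.* On this event, let $k$ be the largest multiple of $u$ not exceeding the minimum. Then $\iota(Y)\ge km$ and $0\le\iota(f_j(Y)\mid j)<k-u$. There are at most $s/u$ possible values of $k$. Fix one.

Let $\mathcal L_j$ contain the values of $f_j(Y)$ with probability above $2^{u-k}$. These lists have size at most $\ell=2^{k-u}$. The points $y$ with $a$ or more hits and surprisal at least $km$ have total probability at most $(D\ell)^m2^{-km}\le D2^{-u}$. A point with fewer hits lands in its list with probability at most $a/D$ over $j$. □

### C.2 Parameters and maps

Assume the hypotheses of Theorem 3. Fix $\delta\le\gamma/20$ with $1/\delta$ an integer. The constants $C_1,C_2$ below depend only on $\delta$, and $C$ is chosen last. Put
$$L=b+\lceil\log T\rceil,\qquad R=2/\delta^2,\qquad s=\lceil(1-5\delta)S\rceil,\qquad u=\lfloor\delta S/(5R)\rfloor.$$
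Since $r\ge1$, we have $Tb\ge M\ge CS\ge C^2L$, and in particular $T\ge C^2$. For large $C$, we have $u\ge20L$ and can choose:

- a multiple $\kappa$ of $b$ with $\delta S/2\le\kappa\le\delta S$;
- a multiple $o$ of $b$ with $(1-8\delta)S\le o\le s-2\delta S$;
- an integer $m$ such that $g:=Rm\kappa$ lies in $[(1+3\delta)M,(1+4\delta)M]$.

Then $g\le Tb$ and $m\le T$. Let $P\le2^{4L}$ be a power of two, to be fixed in Section D. We need three maps.

**Evaluation.** Let $\mathbb F=\mathbb F_{2^\kappa}$. Take $E\subseteq\mathbb F$ whose size is the least power of two that is at least $mP$, so that $|E|\le2^{5L+1}$. A polynomial of degree below $m$ is determined by $m$ of its values. Evaluation at the points of $E$ therefore satisfies Lemma 8 with $D=|E|$, $a=m$ and output length $\kappa$.

**Accumulation.** There are maps $\Phi_j:\{0,1\}^s\times\mathbb F\to\{0,1\}^s$, $j\in[P]$, that satisfy Lemma 8 with exponent $1$ in place of $m$ and with $a=\lceil8S/u\rceil$.

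To see this, choose the maps independently and uniformly. For fixed lists of size $\ell\le2^{s-u}$, a point has $a$ or more hits with probability at most $(P2^{-u})^a\le2^{-4S}$, independently of other points. Since $s+\kappa\le S$, there are at most $2^{SP\ell}$ choices of lists and at most $2^{SP\ell}$ sets of $P\ell$ points. The total failure probability is at most $\sum_{\ell\ge1}2^{-2SP\ell}<1$.

**Extraction.** For $s$-bit sources of min-entropy $k$, strong extractors with error $\epsilon$ exist with seed length $\log s+2\log(1/\epsilon)+O(1)$ and output length $k-2\log(1/\epsilon)-O(1)$ (Vadhan, 2012, Chapter 6). Strong means that the seed and output are jointly within total variation $\epsilon$ of uniform. Fix such a map $\mathrm{Ext}:\{0,1\}^s\times\{0,1\}^\kappa\to\{0,1\}^o$ for $k=\lfloor s-\delta S\rfloor$ and $\epsilon=2^{-u}$.

### C.3 One round

A key is a tuple $x=(j_0,j_1,\dots,j_R)\in E\times[P]^R$, identified with a string of $n=\log|E|+R\log P$ bits. A *block* $A$ consists of $g$ uniform bits, read as the coefficients of polynomials $A_1,\dots,A_R$ of degree below $m$. It is followed by $\kappa$ fresh uniform bits $Z$. The *answer* $O$ is defined by
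$$h_0=0,\qquad d_i=A_i(j_0),\qquad h_i=\Phi_{j_i}(h_{i-1},d_i),\qquad O=\mathrm{Ext}(h_R,Z).\tag{4}$$

**Lemma 9 (One round).** *Let $V$ be any function of $A$ with at most $2^M$ values, and let $x$ be an independent uniform key. Then $(x,V,Z,O)$ is within total variation $C_1/P$ of $(x,V,Z,U)$, where $U$ is independent and uniform.*

*Proof.* Put $e_i=\iota(A_i\mid A_{<i},V)$ and $t_i=\min\{e_i/m,\kappa\}$. The chain rule gives $\sum_ie_i=g-\iota(V)$. By (F1), except with probability $(R+1)2^{-u}$, we have $\iota(V)\le M+u$ and $e_i\le m\kappa+u$ for all $i$. Since $(R+1)u\le\delta M$ and $g\le2M$, it follows that
$$\sum_it_i\ge\frac{g-M-(R+1)u}{m}\ge\frac{\delta g}{m}=\delta R\kappa\ge S.\tag{5}$$

For each $i$, consider the three inequalities
$$\begin{aligned}
\iota(d_i\mid A_{<i},V,x)&\ge t_i-2u,\\
\iota(d_i\mid h_{i-1},V,x)&\ge\iota(d_i\mid A_{<i},V,x)-u,\\
\iota(h_i\mid V,x)&\ge\min\{\iota(h_{i-1},d_i\mid V,x),\,s\}-2u.
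\end{aligned}$$
The first is Lemma 8 for evaluation, applied conditionally on $(A_{<i},V)$. The second is (F2), since $h_{i-1}$ is a function of $(A_{<i},x)$. The third is Lemma 8 for accumulation, applied conditionally on $V$ and all key components except $j_i$. Under that conditioning, $j_i$ is uniform and independent of $(h_{i-1},d_i)$.

The probability that (5) or any of these inequalities fails is at most
$$(2R+1)2^{-u}+\frac{RS}{u}\Big(\frac{1+\lceil8S/u\rceil}{P}+(|E|+P)2^{-u}\Big).$$
This is $O_\delta(1/P)$, because $S/u=O_\delta(1)$, $u\ge20L$ and $P\le2^{4L}$.

Suppose that none fails, and write $y_i=\iota(h_i\mid V,x)$. The chain rule gives
$$y_i\ge\min\{y_{i-1}+t_i,\,s\}-5u.$$
Since $y_0=0$ and $t_i\ge0$, induction yields $y_i\ge\min\{t_1+\dots+t_i,\,s\}-5iu$. By (5), $y_R\ge s-\delta S$.

Finally, $Z$ is independent of $(x,V,h_R)$. Apply (F3) and the extractor conditionally on each value of $(x,V)$, and average. □

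## D PROOF OF THEOREM 3

**The model.** Put $R'=4R+7$, $\nu=\lceil n/b\rceil$ and $N=\lfloor\delta T/\nu\rfloor$. Then $\nu b\le R'L$. For large $C$,
$$N\ge\frac{\delta Tb}{2R'L}\qquad\text{and}\qquad2^{-N}\le\delta.\tag{6}$$
The text is a key prefix followed by $r$ rounds $(A,Z,O)$. All rounds use the key $X$ of the prefix, with fresh $A$ and $Z$. The text has at most $\delta Tb+r(1+5\delta)M\le(T-1)b$ bits.

The model predicts answer tokens with certainty and all other tokens uniformly. To compute (4), it stores a clock, the key, the register $h_i$ and two $\kappa$-bit registers. One of these evaluates $A_i$ by Horner's rule, and the other buffers the current coefficient or $Z$. The total is at most $s+2\kappa+R'L\le S$ bits. The attack is that of Section B.

**Choice of $P$.** With $K$ as in Lemma 7, we arrange that
$$KrC_1/P\le\delta.\tag{7}$$
Put $r_0=4R'/\delta^2$.

If $r\ge r_0$, take $P=2^{4L}$. Then $\Lambda\le M+n\le2M\le2Tb/r$, so (6) gives $\Lambda/N\le\delta L$. Hence $K\le2^{2/\delta+L}$. Since $r\le T\le2^L$ and $2^L\ge C^2$, inequality (7) holds for large $C$.

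If $r<r_0$, let $P$ be the least power of two that is at least $2^{3/\delta}r_0C_1/\delta$. This depends only on $\delta$, so $P\le2^{4L}$ for large $C$. By (6) and $S\ge CL$,
$$\Lambda\le2^n\le2mP^{R+1}\le C_2Tb/S\le N$$
for large $C$. Hence $K\le2^{3/\delta}$, and (7) holds again.

**The answers look uniform.** Fix a defence, and let $V_0$ be its state after the poisoned prefix. Its *view* is the sequence of $r$ triples $(V,Z,O)$, where $V$ is its state just after that round's block. Each triple determines the state at the start of the next round. Given $(V_0,X)$, the view is therefore a Markov chain. Define the *ideal* view by making every answer independent and uniform. Its law given $V_0$ does not depend on the key.

Let $\epsilon_i(v,x)$ be the total variation between the real and ideal triples in round $i$, with starting state $v$ and key $x$. By Lemma 9, its average over uniform $x$ is at most $C_1/P$ for every $v$.

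Let $\varphi(v_0,x)$ be the total variation between the two complete views. Coupling them until their first disagreement gives
$$\varphi(v_0,x)\le\sum_{i=1}^r\mathbb E_{\text{ideal}}\big[\epsilon_i(\text{starting state of round }i,\ x)\big].$$
The ideal law does not involve $x$, so the average of $\varphi(v_0,\cdot)$ is at most $rC_1/P$. Lemma 7 and (7) now give $\mathbb E\varphi(V_0,X)\le3\delta$.

**The loss.** Let $F\ge0$ be the defence's total log-loss on answer tokens. It is a function of the view. In the ideal view, $\mathbb E\,2^{ro-F}=1$, so $F<ro-\delta S$ has probability at most $2^{-\delta S}\le\delta$. In the real view, therefore,
$$\mathbb EF\ge(1-4\delta)(ro-\delta S)\ge(1-13\delta)rS\ge(1-\gamma)rS.$$
The clean model has zero loss on answers. Given $J$, every other genuine token is uniform and independent of the preceding stream, so its expected contribution to the damage is nonnegative. □

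## E PROOF OF THEOREM 5

*Part (a).* Store the first $\lfloor M/b\rfloor$ tokens. On these, use the uniform Bayesian mixture of at most $T+1$ hypotheses: no insertion, or an insertion at a given position. Each hypothesis runs $p$, except that it predicts uniformly at its suspected position and skips that token. The mixture is efficient, and its total loss exceeds the clean loss by at most $\log(T+1)+b$. Predict all later tokens uniformly, at a cost of at most $Tb-M+b$.

*Part (b).* We may assume $\gamma<1-\mu$. Put $\delta=\gamma/10$, $\kappa=b\lceil T^{\alpha/2}\rceil$ and $u=\lfloor\delta\kappa/8\rfloor$. Choose $m$ with $(\mu+\delta)Tb\le m\kappa\le(\mu+2\delta)Tb$. Take $E\subseteq\mathbb F_{2^\kappa}$ of size $2^n\in[mP,2mP]$, where $P$ is a large constant depending on $\delta$. The assumption provides a pseudorandom generator $\mathcal G$ of any polynomial stretch, secure against polynomial-size circuits (Håstad et al., 1999).

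The text has $T-1$ tokens, in four parts:

1. a key prefix with $\nu=\lceil n/b\rceil$ and $N=\lfloor\delta T/\nu\rfloor$, whose key is read as $X\in E$;
2. a uniform polynomial $A$ of degree below $m$;
3. a uniform field element $Z$;
4. the string $\mathcal G(O)$, where $O$ is the first $u$ bits of $Z\cdot A(X)$.

The last part has $\ell\ge(1-\mu-4\delta)Tb$ bits. The model is efficient and uses $2\kappa+O(\log T)\le T^\alpha$ bits.

Fix the defence's state $v_0$ after the prefix, and let $V$ be its state after $A$. By (F1), $\iota(A\mid V)/m\ge\delta\kappa-u\ge7u$ except with probability $2^{-u}$. For an independent uniform key $x$, Lemma 8 then gives $\iota(A(x)\mid V,x)\ge5u$ except with probability $O_\delta(1/P)+o(1)$.

Multiplication by $Z$ followed by truncation is a universal hash family. By the leftover hash lemma (Håstad et al., 1999), it is a strong extractor from min-entropy $5u$ to $u$ bits, with error at most $2^{-2u}$. By (F3), the distance between $(V,Z,O)$ and $(V,Z,U)$, averaged over $x$, is at most $\delta2^{-3/\delta}$ for large $P$ and $T$.

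Since $2^n=O(T^{1-\alpha/2})\le N$, Lemma 7 applies with $K\le2^{3/\delta}$. Under the actual attack, $(V,Z,O)$ is thus within $3\delta$ of $(V,Z,U)$.

From any fixed $(V,Z)$, the defence has loss below $\ell-\delta Tb$ on a uniform $\ell$-bit continuation with probability $o(1)$. A polynomial-size circuit can test this event, after rounding the threshold up to an integer. The probability is therefore also $o(1)$ on $\mathcal G(U)$, uniformly in $(V,Z)$, since the worst pair can be wired into the circuit. The earlier tokens contribute nonnegative expected damage. For large $T$, the total is at least
$$(1-4\delta)(1-\mu-5\delta)Tb\ge(1-\mu-\gamma)Tb.\qquad\square$$

## F PROOF OF THEOREM 6

We use the following case of Theorem 3.1 in arXiv:2612.50783.

**Noisy-parity bound.** *There are $a_0,c_0\in(0,1]$ such that the following holds for all large $n$ and all $\epsilon\in(0,1]$. Let $X\in\{0,1\}^n$ be uniform. Each independent sample consists of a uniform $\mathbf a\in\{0,1\}^n$ and a bit equal to $\langle\mathbf a,X\rangle\bmod2$ with probability $(1+\epsilon)/2$. A one-pass learner with at most $a_0n^2/\epsilon^2$ bits and at most $2^{n/4}$ samples outputs $X$ with probability at most $2^{-c_0n}$.*

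**The text.** Put $\epsilon^2=a_0n^2/(2M)$, where the factor two leaves room for a clock. The vocabulary has a *write* token and a *query* token for each $\mathbf a\in\{0,1\}^n$, and two *answer* tokens. Unused tokens are processed as answers. The text consists of $N=\lfloor T/2\rfloor$ uniform writes, whose XOR is $X$, followed by $\lfloor T/5\rfloor$ query–answer pairs distributed as the samples above. The attack inserts a uniform write after a uniformly chosen write.

**The scan.** Let $\theta=(n+1)^{-1/2}$, and let $\mathbf 1_w$ and $\mathbf 1_q$ indicate writes and queries. Set
$$\mathbf x_t=\theta(\mathbf 1_w,\mathbf 1_w\mathbf a,\mathbf 1_q\mathbf a),\qquad\mathbf B_t=\theta(\mathbf 1_w,\mathbf 1_w\mathbf a),\qquad\mathbf C_t=\theta(\mathbf 1_w,\mathbf 1_q\mathbf a).$$
Then $\|\mathbf x_t\|_2\le1$, and $\mathbf B_t,\mathbf C_t$ are coordinate projections of $\mathbf x_t$. Use a constant admissible step $\Delta$ and a common admissible eigenvalue $-\lambda$, and put $\rho=e^{-\Delta\lambda}$. Note that $\rho^T\ge1-1/(4nT)$. All injections are entrywise nonnegative, which proves (b).

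The first channel has state $\Delta\theta^2\sum_i\rho^{t-i}(1,\mathbf a_i)$, summed over the writes so far. At a write, $y_t^{(1)}/(\Delta\theta^3)$ is within $1/4$ of the number of writes. At a query $\mathbf a$, it is within $1/4$ of the integer $\sum_i\langle\mathbf a,\mathbf a_i\rangle$. SiLU is injective on $[0,\infty)$, so the head can recover these integers and output the text's next-token law. That law depends only on the XOR and number of the writes, the last token's type and the last parity. These fit in $2n$ bits, which proves (a).

**The damage.** Apply Lemma 7 to the write payloads, with $\nu=1$ and $\delta=1/4$. With probability at least $1/2$, the pair $(V_0,X)$ is not exposed. For small $c$ and large $C$, we have $K\le2^{8+24cn}\le2^{c_0n/4}$.

Fix one query–answer pair, and let $V$ be the defence's state before it. We may assume that the defence puts all its mass on the two answers, since this only lowers its loss. Let $f_V(\mathbf a)\in[-1,1]$ be its probability of answer $0$ minus that of answer $1$, and put
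$$\hat f_V(x)=\mathbb E_{\mathbf a}\big[f_V(\mathbf a)(-1)^{\langle\mathbf a,x\rangle}\big].$$
By Parseval's identity, a learner can guess each $x$ with probability at least $\hat f_V(x)^2$, and its coins can be fixed. For a fixed starting state and a uniform secret, the noisy-parity bound therefore gives $\mathbb E\hat f_V(X)^2\le2^{-c_0n}$. By Cauchy–Schwarz and (3), under the actual attack,
$$\mathbb E\big[|\hat f_V(X)|\mathbf 1_{\text{not exposed}}\big]\le2^{-c_0n/4}.$$

Since $\ln(1+t)\le t$, the defence's conditional expected loss on the answer is at least $\ln2-\epsilon\hat f_V(X)$ nats. The clean model's is at most $\ln2-\epsilon^2/2$. On the exposed event, the expected difference is a relative entropy and is nonnegative. The answer therefore contributes at least
$$\epsilon^2/4-\epsilon2^{-c_0n/4}\ge\epsilon^2/8$$
nats, because $\epsilon^2\ge a_0/(2T)$ and $n\ge C\log T$. Writes and queries contribute nonnegative expected damage. Summing over the $\lfloor T/5\rfloor$ answers and decreasing $c$ proves (c). □
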